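# PARAMETER SETS ON WHICH LINEAR ESTIMATORS ARE MINIMAX WHEN ONLY TWO ERROR MOMENTS ARE KNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $Y=X\beta+\epsilon$ under weighted squared error loss, where $\beta$ lies in a compact set $\Theta$ and $\epsilon$ has any distribution with mean zero and identity covariance. For $\Theta=-\Theta$, put $r=\max_\Theta|X\beta|$, and let $c$ be the largest eigenvalue of the matrix by which the minimax linear rule multiplies the least squares estimator. We prove, in every dimension, that this rule is minimax among all estimators if $r\leqslant0.643$, and also if $r<\sqrt{\pi/2}$ and $c$ is below a positive bound depending only on $r$. The constant $\sqrt{\pi/2}$ is best possible, and the restriction on $c$ is already needed at $r=1.1$. For sets not contained in a hyperplane we obtain two characterizations. An affine rule is minimax for all weight matrices and all sufficiently weak designs if and only if the convex hull of $\Theta$ is centrally symmetric. An affine rule is minimax under prediction loss for all designs if and only if this hull is an ellipsoid.

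**2020 Mathematics Subject Classification:** Primary 62C20; Secondary 62J05, 62F30, 52A20.

**Key words and phrases:** minimax estimator, restricted parameter space, least favorable distribution, characterization of ellipsoids.

## 1. INTRODUCTION

Let the observation $Y\in\mathbb R^n$ follow the model

$$Y=X\beta+\epsilon.\tag{1.1}$$

The *design* $X$ is a known $n\times p$ matrix of rank $p$, and $\beta$ belongs to a known nonempty compact set $\Theta\subset\mathbb R^p$. The law $P$ of $\epsilon$ ranges over the class $\mathcal P$ of all distributions with mean zero and covariance matrix $I_n$. For a positive definite weight matrix $A$, the loss and the risk are

$$L(\widehat\beta,\beta)=(\widehat\beta-\beta)'A(\widehat\beta-\beta),\qquad R(\widehat\beta,\beta,P)=\mathbb E_PL(\widehat\beta(Y),\beta).$$

The choice $A=X'X$ is called *prediction loss*. We compare

$$R^*=\inf_{\widehat\beta\ \mathrm{Borel}}\ \sup_{\beta\in\Theta,\,P\in\mathcal P}R(\widehat\beta,\beta,P)\quad\text{and}\quad R_L^*=\inf_{\widehat\beta\ \mathrm{affine}}\ \sup_{\beta\in\Theta,\,P\in\mathcal P}R(\widehat\beta,\beta,P).$$

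Clearly $R^*\leqslant R_L^*$. The risk of an affine rule is convex in $\beta$, so $R_L^*$ depends on $\Theta$ only through $\operatorname{conv}\Theta$.

The study of $R_L^*$ goes back to Kuks and Olman (1972). Pilz (1986) and Gaffke and Heiligers (1989) related it to Bayes linear estimation, and we recall this relation. Let $\Sigma=(X'X)^{-1}$, and let $Z=\Sigma X'Y$ be the least squares estimator. For a prior $\nu$ on $\Theta$ with mean $\mu$ and covariance matrix $M$, put

$$C=M(M+\Sigma)^{-1},\qquad\widehat\beta_\nu=\mu+C(Z-\mu),\qquad\rho(\nu)=\operatorname{tr}(AC\Sigma).$$

The rule $\widehat\beta_\nu$ is the unique affine rule of smallest $\nu$-average risk, and that average is $\rho(\nu)$. Its risk at $\beta$ equals $\operatorname{tr}(AC\Sigma C')+Q_\nu(\beta)$, where

$$Q_\nu(\beta)=(\beta-\mu)'(I-C)'A(I-C)(\beta-\mu).$$

We call $\nu$ *extremal* if it maximizes $\rho$. The next statement belongs to this classical theory; a short proof is included in the Appendix.

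**PROPOSITION 1.1.** *Extremal priors exist, and $R_L^*=\max_\nu\rho(\nu)$. A prior $\nu$ is extremal if and only if it is concentrated on the maximizers of $Q_\nu$ over $\Theta$. All extremal priors have the same $\mu$ and $M$, and their common rule $\widehat\beta_\nu$ is the unique minimax affine estimator $\widehat\beta_{ML}$.*

If $\Theta=-\Theta$, uniqueness gives $\mu=0$, so that $\widehat\beta_{ML}=CZ$ is linear.

Lower bounds for normal errors also apply to $R^*$. They show that linear rules are nearly minimax on quadratically convex orthosymmetric sets in the sequence model (Donoho, Liu and MacGibbon (1990)), on intersections of concentric ellipsoids (Juditsky and Nemirovski (2018)), and on a single ellipsoid (Pathak, Wainwright and Xiao (2024)). These bounds lose a constant or logarithmic factor.

The class $\mathcal P$ is large enough to make exact results possible. For $\Theta=\{\beta:\beta'B\beta\leqslant1\}$, Wilczyński (2007) proved that $R^*=R_L^*$ when $A$, $B$ and $X'X$ commute. Kowal and Wilczyński (2025) replaced commutativity by two conditions, (C1) and (C2), which we recall in Example 3.1. They also noticed (their Corollary 4.1) that the equality survives when the ellipsoid is replaced by the $2p$ vertices of an inscribed cross-polytope.

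This observation leads us to ask which parameter sets admit such a theorem, and up to what signal strength. We show that for weak signals every centrally symmetric set does, with a bound on the signal that is independent of the dimension. When the eigenvalues of $C$ are small, we find the best such bound. We also prove that, for full-dimensional sets and up to taking convex hulls, symmetry is necessary for a theorem covering all weak designs and all weights, and that only ellipsoids allow one covering all designs under prediction loss.

## 2. MAIN RESULTS

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$-norm. The arguments rest on the following criterion.

**PROPOSITION 2.1.** (a) *Suppose that there is a random pair $(\beta,Z)$ such that the law of $\beta$ is extremal and*

$$\mathbb E(Z\mid\beta)=\beta,\qquad\operatorname{Cov}(Z\mid\beta)=\Sigma,\qquad\mathbb E(\beta\mid Z)=\mu+C(Z-\mu).\tag{2.1}$$

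*Then $R^*=R_L^*$.*

(b) *If $R^*=R_L^*$, then there is a random pair $(U,W)$ such that the law of $\mu+U$ is extremal and*

$$\mathbb E(W\mid U)=CU,\qquad\operatorname{Cov}(W\mid U)=C\Sigma C',\qquad\mathbb E(U\mid W)=W.\tag{2.2}$$

*In particular, $\mathbb EWW'=CM$, and $W$ lies almost surely in the convex hull of the support of $U$.*

Our first theorem gives a lower bound for $R^*$ that matches $R_L^*$ exactly.

**THEOREM 2.1.** *Let $\Theta=-\Theta$, and let $r>0$ satisfy $|X\beta|\leqslant r$ for all $\beta\in\Theta$. Write $\widehat\beta_{ML}=CZ$, and let $c$ be the largest eigenvalue of $C$.*

(i) *If $r^2+2c\leqslant1$, then $R^*=R_L^*$. This condition holds for every $A$ when $r^2\leqslant\sqrt2-1$.*

(ii) *If $r<\sqrt{\pi/2}$, there is a number $\delta(r)>0$, depending on $r$ alone, such that $c\leqslant\delta(r)$ implies $R^*=R_L^*$.*

The eigenvalues of $C$ are nonnegative, and their sum is at most $r^2$. The hypothesis in (ii) therefore asks that no single direction carry much of this bounded total. In the proof we start from any finitely supported symmetric extremal prior and construct error distributions, depending on $\beta$, for which (2.1) holds.

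Neither restriction in (ii) can be removed.

**THEOREM 2.2.** *Let $\Theta=\{\beta\in\mathbb R^p:|\beta|_1\leqslant1\}$.*

(i) *For every $r>\sqrt{\pi/2}$ and every $\delta>0$ there are a dimension $p$ and a design with $\max_\Theta|X\beta|=r$ such that $c\leqslant\delta$ and $R^*<R_L^*$, both for $A=I$ and for $A=X'X$.*

(ii) *There are a dimension $p$, a design with $\max_\Theta|X\beta|=1.1$, and a weight matrix $A$ for which $R^*<R_L^*$.*

The last two theorems determine the possible shapes of $\Theta$.

**THEOREM 2.3.** *Suppose that $\Theta$ is not contained in an affine hyperplane. The following are equivalent:*

(a) *$\operatorname{conv}\Theta$ has a center of symmetry;*

(b) *there is $\varepsilon>0$ such that $R^*=R_L^*$ for every $A$ and every design with $X'X\preceq\varepsilon I$.*

**THEOREM 2.4.** *Suppose that $\Theta$ is not contained in an affine hyperplane. Then $R^*=R_L^*$ under prediction loss for every design if and only if $\operatorname{conv}\Theta$ is an ellipsoid.*

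The "if" part of Theorem 2.4 is essentially the theorem of Wilczyński (2007) after a change of coordinates. The new part is the converse. Theorem 2.2 is proved in Section 3, and the other statements in the Appendix.

## 3. EXAMPLES

From now on $\kappa=\sqrt{2/\pi}$, and $e_i$ denotes a standard basis vector.

**EXAMPLE 3.1.** In the canonical model of Kowal and Wilczyński (2025), $\Sigma=I$, $\Theta=\{\beta:\beta'B\beta\leqslant1\}$ with $B=[b_{ij}]$ positive definite, and $A=\Lambda B\Lambda$ with $\Lambda$ diagonal. After rescaling the loss, their condition (C1) says that $\Lambda=I+\operatorname{diag}(m_i)$, where $m_i\geqslant0$ and $\sum b_{ii}m_i=1$. With $c_i=m_i/(1+m_i)$ and $c=\max c_i$, their second condition is

$$\text{(C2)}\qquad c^2+\max_i\,(1-c_i)^2/b_{ii}\leqslant1.$$

It forces $\min b_{ii}\geqslant(1-c)/(1+c)$, which is close to $1$ for small $c$.

The prior $\nu$ with mass $b_{ii}m_i/2$ at each point $\pm e_i/\sqrt{b_{ii}}$ has $Q_\nu(\beta)=\beta'B\beta$. Hence it is extremal both for $\Theta$ and for the set of these $2p$ points. Applying Theorem 2.1(ii) to that set, we get $R^*=R_L^*$ on $\Theta$ whenever

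$$\min b_{ii}\geqslant b>2/\pi\quad\text{and}\quad c\leqslant\delta(b^{-1/2}).$$

For instance, take $b_{ii}=b\in(2/\pi,1)$ and $m_i=2i/(bp(p+1))$. For all large $p$, condition (C2) fails, but $\widehat\beta_{ML}$ is minimax whatever the off-diagonal entries of $B$ are.

The next two examples use a standard fact on almost Euclidean subspaces of $\ell_1$ (cf. Figiel, Lindenstrauss and Milman (1977)). The form we need is proved in the Appendix.

**LEMMA 3.1.** *For each $k\geqslant2$ there are $N>k$ and an orthogonal projection $\Pi$ of rank $k$ in $\mathbb R^N$, with all diagonal entries equal to $k/N$, such that $|\Pi v|_1\geqslant\kappa\sqrt N\,|\Pi v|$ for all $v$.*

It follows that

$$|v|_1\geqslant\kappa\sqrt N\,|\Pi v|-\sqrt N\,|(I-\Pi)v|.\tag{3.1}$$

For $0<\tau<r$ put

$$G=g_1\Pi+g_2(I-\Pi),\qquad g_1=(r^2-\tau^2)N/k+\tau^2,\qquad g_2=\tau^2.$$

This matrix is positive definite, and its diagonal entries equal $r^2$.

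**EXAMPLE 3.2** (proof of Theorem 2.2(i)). Let $\Theta$ be the $\ell_1$-ball of $\mathbb R^N$, let $X=G^{1/2}$, and let $A=I$ or $A=G$. Then $\max_\Theta|X\beta|=r$. The uniform prior $\nu$ on the vertices has

$$M=I/N,\qquad C=c_1\Pi+c_2(I-\Pi),\qquad c_i=g_i/(N+g_i).$$

The matrix of $Q_\nu$ is a linear combination of $I$ and $\Pi$, so its diagonal is constant. Thus the convex function $Q_\nu$ is maximal at every vertex, and $\nu$ is extremal. Moreover, $c=c_1\leqslant r^2/(k+r^2)$, and $c_1$ tends to this bound as $\tau\to0$.

Suppose that $R^*=R_L^*$. The vector $W$ of Proposition 2.1(b) satisfies $|W|_1\leqslant1$ and $\mathbb EWW'=C/N$. By (3.1) and Minkowski's inequality,

$$\kappa\sqrt{kc_1}\leqslant1+\sqrt{Nc_2}\leqslant1+\tau.\tag{3.2}$$

If $\kappa r>1$, choose $k$ so large that $r^2/(k+r^2)\leqslant\delta$ and $\kappa^2kr^2/(k+r^2)>1$. Then (3.2) is false for small $\tau$, and so $R^*<R_L^*$.

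If instead $\kappa r<1$, Theorem 2.1(ii) gives $R^*=R_L^*$ for all large $k$ and all $\tau$. The transition at $\sqrt{\pi/2}$ therefore occurs within this single family.

**EXAMPLE 3.3** (proof of Theorem 2.2(ii)). Add a coordinate with index $0$. Let $\Theta$ be the $\ell_1$-ball of $\mathbb R^{N+1}$, and let $X'X=\operatorname{diag}(r^2,G)$ with $r=1.1$. Put $\omega=1/k$. Let $\nu$ give mass $(1-\omega)/2$ to each of $\pm e_0$ and mass $\omega/(2N)$ to each other vertex. Then

$$C=\operatorname{diag}\big(c_0,\ c_1\Pi+c_2(I-\Pi)\big),\qquad c_0=\frac{(1-\omega)r^2}{1+(1-\omega)r^2},\qquad c_i=\frac{\omega g_i}{N+\omega g_i}\quad(i=1,2),$$

and $C\Sigma C'=C(I-C)M$. Take $A=(I-C)^{-2}$, so that $Q_\nu(\beta)=|\beta|^2$. A prior on the vertices is determined by its first two moments, so $\nu$ is the only extremal prior.

Suppose that $R^*=R_L^*$ for all $k$ and $\tau$. Split the vectors in (2.2) as $U=(U_0,U_*)$ and $W=(W_0,W_*)$. Since $|W_*|_1\leqslant\Pr(U_0=0\mid W)$, every function $f\geqslant0$ satisfies

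$$\mathbb E\big[|W_*|_1f(W)\big]\leqslant\omega\,\mathbb E\big[f(W)\mid U_0=0\big].\tag{3.3}$$

Put $\lambda=(\omega c_1k/N)^{1/2}$ and $\Psi=|\Pi W_*|/\lambda$. Then $\Psi\leqslant1/\lambda$ and $W_0^2\leqslant1$, and (2.2) gives

$$\mathbb E\Psi^2=1,\qquad\mathbb E(\Psi^2\mid U_0=0)=1-c_1+c_1/\omega,$$

$$\mathbb EW_0^2=(1-\omega)c_0,\qquad\mathbb E(W_0^2\mid U_0=0)=(1-\omega)c_0(1-c_0)\leqslant1/4,$$

$$N\,\mathbb E|(I-\Pi)W_*|^2\leqslant N\omega c_2\leqslant\omega^2\tau^2.$$

Let $a=\kappa(c_1k/\omega)^{1/2}$. Using (3.1) in (3.3), first with $f=\Psi^2$ and then with $f=W_0^2$, we obtain

$$a\,\mathbb E\Psi^3\leqslant1+c_1/\omega+\tau/\lambda^2,\qquad a\,\mathbb E(\Psi W_0^2)\leqslant1/4+\tau.\tag{3.4}$$

For $x\geqslant0$ we have

$$1-3x^2+2x^3=(1-x)^2(1+2x)=1-\tfrac98x+2x(x-\tfrac34)^2.$$

Hence $t(1-\frac98x)\leqslant1-3x^2+2x^3$ for $0\leqslant t\leqslant1$. Taking $t=W_0^2$ and $x=0.8\Psi$, and using (3.4), we find

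$$(1-\omega)c_0+0.92\leqslant\frac{0.9\,(1/4+\tau)+1.024\,(1+c_1/\omega+\tau/\lambda^2)}{a}.$$

As $\tau\to0$ with $k$ fixed, $c_1/\omega\to r^2/(k+\omega r^2)$ and $\lambda$ has a positive limit. Letting next $k\to\infty$, we arrive at

$$\frac{r^2}{1+r^2}+0.92\leqslant\frac{1.249}{\kappa r}.$$

For $r=1.1$ the left side exceeds $1.46$ and the right side is less than $1.43$. Thus $R^*<R_L^*$ for some $k$ and $\tau$.

## 4. CONCLUDING REMARKS

Let $r_*$ be the supremum of those $r$ for which $\Theta=-\Theta$ and $\max_\Theta|X\beta|\leqslant r$ imply $R^*=R_L^*$, in all dimensions and for all $A$. Theorems 2.1(i) and 2.2(ii) give

$$0.643<(\sqrt2-1)^{1/2}\leqslant r_*\leqslant1.1.$$

We have not determined $r_*$. The sharp value $\sqrt{\pi/2}$ concerns problems with small $c$, and we have not tried to optimize $\delta(r)$.

Kowal and Wilczyński (2025) expect their theorem to hold under (C1) alone. Example 3.1 confirms this in a range not covered by (C2), but does not decide the general case. Nor does Theorem 2.1 contain their theorem, since (C2) can hold when $c$ is large.

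The prior used in the proof of Theorem 2.1 has finite support. This gives an analogue of their Corollary 4.1 for arbitrary symmetric sets.

**COROLLARY 4.1.** *Under the hypotheses of either part of Theorem 2.1, $\Theta$ has a symmetric subset with at most $p(p+1)+2$ points on which the minimax risk is still $R_L^*$.*

## 5. APPENDIX

### 5.1. Known results used in the proofs

Below, $\|\cdot\|_q$ is the $L^q$-norm with respect to a standard normal distribution.

(F1) Let $\mathcal J$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal C$ be a convex set. If a real function $f(J,d)$ is continuous and affine in $J\in\mathcal J$ and convex in $d\in\mathcal C$, then $\max_J\inf_df=\inf_d\max_Jf$ (Fan (1953)).

(F2) Every polynomial $v$ of degree at most two, in any number of variables, satisfies $\|v\|_4\leqslant3\|v\|_2$ (hypercontractivity; see Janson (1997), Chapter 5). By Hölder's inequality, $\|v\|_2\leqslant9\|v\|_1$.

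(F3) Let $g,\tilde g$ be jointly normal standard variables with correlation $\varrho$, and let $H\in L^2$ have coefficients $H_j$ in the orthonormal Hermite basis. Then $\operatorname{Cov}(H(g),H(\tilde g))=\sum_{j\geqslant1}H_j^2\varrho^j$ (Mehler's formula; see Janson (1997)). For even $H$ this is at most $\varrho^2\|H\|_2^2$.

### 5.2. Proofs

*Proof of Proposition 1.1.* Always $\rho(\nu)\leqslant R_L^*$. If $\nu$ is concentrated on the maximizers of $Q_\nu$, the maximal risk of $\widehat\beta_\nu$ is $\rho(\nu)$. Hence $\rho(\nu)=R_L^*$ and $\nu$ is extremal.

Extremal priors exist by compactness. Let $\nu$ be one, and let $\nu_t$ mix $\nu$ with the point mass at $\beta\in\Theta$, with weights $1-t$ and $t$. Then

$$\rho(\nu)\geqslant\rho(\nu_t)\geqslant(1-t)\rho(\nu)+tR(\widehat\beta_{\nu_t},\beta,P).$$

Thus $R(\widehat\beta_{\nu_t},\beta,P)\leqslant\rho(\nu)$. Letting $t\to0$ shows that the risk of $\widehat\beta_\nu$ nowhere exceeds its $\nu$-average. So $\nu$ is concentrated on the maximizers of $Q_\nu$.

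Finally, a minimax affine rule has $\nu$-average risk at most $\rho(\nu)$, and hence equals $\widehat\beta_\nu$. This rule determines $C$, and then $M$ and $\mu$, because $I-C=\Sigma(M+\Sigma)^{-1}$. ∎

*Proof of Proposition 2.1.* (a) Put $Y=XZ+\zeta$, where $\zeta$ is an independent centered normal vector with covariance $I_n-X\Sigma X'$. Given $\beta$, the law of $Y-X\beta$ belongs to $\mathcal P$. Also $\mathbb E(\beta\mid Y)=\widehat\beta_{ML}(Y)$. Therefore every estimator has average loss, and hence maximal risk, at least $R_L^*$.

(b) Let $\mathcal J$ consist of the laws of pairs $(\beta,Z)$ on $\Theta\times\mathbb R^p$ with $\mathbb E(Z\mid\beta)=\beta$ and $\operatorname{Cov}(Z\mid\beta)\preceq\Sigma$. These requirements mean that

$$\mathbb E[f(\beta)(Z-\beta)]=0,\qquad\mathbb E[f(\beta)(a'(Z-\beta))^2]\leqslant a'\Sigma a\,\mathbb Ef(\beta)$$

for all vectors $a$ and all continuous $f\geqslant0$. So $\mathcal J$ is convex. Since $\mathbb E|Z|^2$ is bounded on $\mathcal J$, the set is tight, and it is weakly closed by uniform integrability and Fatou's lemma.

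Apply (F1) to $\mathbb E_JL(d(Z),\beta)$, with $d$ ranging over the bounded continuous maps. We obtain $J\in\mathcal J$ such that $\inf_d\mathbb E_JL(d(Z),\beta)\geqslant R^*$. Let $\nu$ be the law of $\beta$ under $J$, with the associated $\mu$ and $C$. Bounded continuous maps are dense in $L^2$, so

$$\begin{aligned}R^*&\leqslant\mathbb EL(\mathbb E(\beta\mid Z),\beta)\leqslant\mathbb EL(\mu+C(Z-\mu),\beta)\\&=\rho(\nu)-\mathbb E\operatorname{tr}\big(AC[\Sigma-\operatorname{Cov}(Z\mid\beta)]C'\big)\leqslant\rho(\nu)\leqslant R_L^*.\end{aligned}$$

If $R^*=R_L^*$, equality holds throughout. Since $A$ is positive definite, $\nu$ is extremal and (2.2) holds for $U=\beta-\mu$ and $W=C(Z-\mu)$. The last assertions follow from (2.2). ∎

*Proof of Theorem 2.1.* A linear change of the parameter replaces $C$ by a similar matrix. We may therefore assume that $\Sigma=I$ and $C=\operatorname{diag}(c_1,\dots,c_p)$. Then $|\beta|\leqslant r$ on $\Theta$, so $\operatorname{tr}M\leqslant r^2$ and

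$$c\leqslant r^2/(1+r^2),\qquad\operatorname{tr}C^2\leqslant c\operatorname{tr}C\leqslant cr^2.\tag{5.1}$$

The first bound shows that $r^2\leqslant\sqrt2-1$ implies $r^2+2c\leqslant1$.

Since $\mu=0$, Carathéodory's theorem represents $M$ as a convex combination of at most $p(p+1)/2+1$ matrices $\beta\beta'$ with $\beta\in\Theta$. Dividing each weight equally between $\beta$ and $-\beta$ gives a symmetric extremal prior. Put $u=(I+M)^{-1/2}\beta$, and let $\nu_u$ be the probability of the value $u$. Then $|u|\leqslant r$ and $\sum\nu_uuu'=C$.

*Step 1: a reduction.* It is enough to find a symmetric probability measure $\gamma$ on $\mathbb R^p$ and even functions $f_u=f_{-u}\geqslant0$ such that, with $w=\sum\nu_uf_u$,

$$\int f_u\,d\gamma=1,\qquad\int xx'f_u(x)\,d\gamma(x)=I-C+uu',\tag{5.2}$$

$$f_u(x)\geqslant|u'x|\,w(x)\quad\text{for }\gamma\text{-almost all }x.\tag{5.3}$$

Indeed, given $u$, let $\xi$ have the $\gamma$-density $f_u(x)+(u'x)w(x)$. By (5.3), this density is nonnegative and has finite second moments. Averaging (5.2) gives $\int xx'w\,d\gamma=I$. By symmetry,

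$$\mathbb E(\xi\mid u)=u,\qquad\operatorname{Cov}(\xi\mid u)=I-C=(I+M)^{-1}.$$

The marginal density of $\xi$ is $w$, and

$$\sum\nu_u\,u\,\big[f_u(x)+(u'x)w(x)\big]=Cx\,w(x).$$

So $\mathbb E(u\mid\xi)=C\xi$, and $Z=(I+M)^{1/2}\xi$ satisfies (2.1).

*Step 2: part (i).* We first construct variables $T_i\geqslant0$ with

$$\mathbb ET_i=1,\qquad\operatorname{Cov}(T_1,\dots,T_p)=2I,\qquad\sum c_i(T_i-1)\leqslant2c.\tag{5.4}$$

For indices with $c_i=0$, take independent $\chi_1^2$ variables. For the others, put $\lambda_i=c_i/c$, $\alpha_i=\lambda_i^2/2$ and $\alpha=\sum\alpha_i$. Let $(D_i)$ have the Dirichlet distribution with parameters $(\alpha_i)$; if there is only one such index, $D_i=1$. Independently, let $S$ equal $\alpha+1$ with probability $\alpha/(\alpha+1)$, and $0$ otherwise.

Since $\mathbb ES=\alpha$ and $\mathbb ES^2=\alpha(\alpha+1)$, the products $SD_i$ are uncorrelated, with mean and variance $\alpha_i$. Define

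$$T_i=1-\lambda_i+2SD_i/\lambda_i.$$

Then $\sum c_i(T_i-1)=2c(S-\alpha)$, and (5.4) follows.

Let $\gamma$ be the law of $(\pm\sqrt{T_1},\dots,\pm\sqrt{T_p})$, with independent fair signs. Its moments up to order four are those of $N(0,I)$. Hence, for symmetric $B$,

$$\int(x'Bx-\operatorname{tr}B)\,d\gamma=0,\qquad\int(x'Bx-\operatorname{tr}B)\,xx'\,d\gamma=2B.\tag{5.5}$$

Put

$$f_u(x)=1+\tfrac12\big((u'x)^2-|u|^2\big)-\tfrac12(x'Cx-\operatorname{tr}C).$$

Then $w=1$, and (5.5) gives (5.2). By (5.4), $\gamma$-almost everywhere,

$$f_u(x)-|u'x|\geqslant\tfrac12(1-|u'x|)^2+\tfrac12(1-r^2-2c)\geqslant0,$$

which is (5.3).

*Step 3: an approximate solution for part (ii).* Now let $\gamma=N(0,I)$, and let $g$ be a standard normal variable. Recall that $\mathbb E|g|=\kappa$ and $\mathbb E|g|^3=2\kappa$. We have $\kappa r<1$ and $3\kappa r<2\sqrt2\,r\leqslant1+2r^2$. So we can fix $s>r$ with $\kappa s<1$ and $3\kappa s<1+2r^2$. Put

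$$\varepsilon=\frac{1-\kappa s}2,\qquad\sigma^2=\frac{1+2r^2-3\kappa s}{2\varepsilon}.$$

Let $\psi$ be the density, relative to $N(0,1)$, of the centered uniform distribution with variance $\sigma^2$. It is bounded and even. The function

$$H(t)=s|t|+\varepsilon+\varepsilon\psi(t)$$

satisfies $\mathbb EH(g)=1$ and $\mathbb Eg^2H(g)=1+r^2$. The positive numbers

$$K=\|H\|_4,\qquad\eta=\min\{\varepsilon,\ (s/r-1)/2\}$$

depend only on $r$.

For $\xi\sim\gamma$ independent of $g$, the variable $g_u=u'\xi/r+(1-|u|^2/r^2)^{1/2}g$ is standard normal. Define

$$h_u(x)=\mathbb E\big(H(g_u)\mid\xi=x\big).$$

This function is even in $x$ and in $u$. Jensen's inequality gives

$$h_u(x)\geqslant(s/r)|u'x|+\varepsilon,\qquad\|h_u\|_4\leqslant K.\tag{5.6}$$

Since $\mathbb E(\xi\xi'\mid g_u)=I+(g_u^2-1)uu'/r^2$, we also have

$$\int h_u\,d\gamma=1,\qquad\int xx'h_u\,d\gamma=I+uu'.\tag{5.7}$$

Define $g_u$ and $g_{\tilde u}$ with the same $\xi$ and independent copies of $g$. Their correlation is $u'\tilde u/r^2$, so (F3) gives $\operatorname{Cov}_\gamma(h_u,h_{\tilde u})\leqslant K^2(u'\tilde u)^2/r^4$. Therefore $\bar h=\sum\nu_uh_u$ has mean $1$ and variance at most $K^2r^{-4}\operatorname{tr}C^2$. By (5.1) and Chebyshev's inequality, the symmetric set $\Omega=\{\bar h\leqslant1+\eta\}$ satisfies

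$$\gamma(\mathbb R^p\setminus\Omega)\leqslant q:=K^2c/(r\eta)^2.$$

*Step 4: exact correction.* We restrict $h_u$ to $\Omega$ and repair its moments. The duality argument is the classical one that produces bounded functions with prescribed lacunary Fourier coefficients (cf. Rudin (1960)).

Choose $\delta(r)>0$ so that $c\leqslant\delta(r)$ implies

$$q\leqslant18^{-2},\qquad18\,(Kq^{1/4}+r\sqrt c)\leqslant\eta.$$

Let $\mathcal V$ be the space of even polynomials of degree at most two. By (F2) and the Cauchy–Schwarz inequality,

$$\int_\Omega|v|\,d\gamma\geqslant\big(\tfrac19-\sqrt q\big)\|v\|_2\geqslant\tfrac1{18}\|v\|_2,\qquad v\in\mathcal V.$$

Put

$$F_u=h_u(1-\mathbf 1_\Omega)-\tfrac12(x'Cx-\operatorname{tr}C).$$

By (5.6) and (5.1), $\|F_u\|_2\leqslant Kq^{1/4}+r\sqrt c$. Thus $v\mapsto\int vF_u\,d\gamma$ has norm at most $\eta$ when $\mathcal V$ is regarded as a subspace of $L^1(\Omega,\gamma)$. The Hahn–Banach theorem provides a function $\phi_u$, vanishing outside $\Omega$, such that

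$$|\phi_u|\leqslant\eta,\qquad\int v\phi_u\,d\gamma=\int vF_u\,d\gamma\quad(v\in\mathcal V).$$

We may replace $\phi_u$ by its even part and take $\phi_{-u}=\phi_u$.

Let $f_u=h_u\mathbf 1_\Omega+\phi_u$. Then (5.2) follows from (5.7) and (5.5). Outside $\Omega$, both $f_u$ and $w$ vanish. On $\Omega$ we have $w\leqslant1+2\eta\leqslant s/r$, while $f_u(x)\geqslant(s/r)|u'x|$ by (5.6). This proves (5.3). ∎

*Proof of Lemma 3.1.* Let $x$ be uniform on the unit sphere of $\mathbb R^k$, and let $\xi\sim N(0,I_k)$. For unit vectors $z$,

$$\mathbb E|x'z|=\kappa/\mathbb E|\xi|>\kappa/\sqrt k.$$

By the uniform law of large numbers, there are unit vectors $x_1,\dots,x_N$ with $N^{-1}\sum|x_j'z|\geqslant\kappa|z|/\sqrt k$ for all $z$. Replace this list by the list of all its images under signed permutations of the coordinates, keeping repetitions. The inequality persists, and now $N>k$ and $N^{-1}\sum x_jx_j'=I/k$.

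Thus $\Pi=(k/N)[x_i'x_j]$ is an orthogonal projection of rank $k$ with diagonal entries $k/N$. A vector in its range has the form $(x_j'z)_j$. Its Euclidean norm is $\sqrt{N/k}\,|z|$, and its $\ell_1$-norm is at least $N\kappa|z|/\sqrt k$. ∎

*Proof of Theorem 2.3.* Assume (a), and translate the center to the origin. The symmetric set $\Theta\cap(-\Theta)$ contains all extreme points of $\operatorname{conv}\Theta$, so it has the same $R_L^*$ as $\Theta$. Applying Theorem 2.1(i) to this subset gives (b). Now assume (b).

*Step 1: third moments.* Let $\nu$ have mean $\mu$ and nonsingular covariance $M$. Suppose that it is concentrated on the maximizers over $\Theta$ of $(\beta-\mu)'B(\beta-\mu)$, where $B$ is positive definite. We claim that some prior with the same $\mu$ and $M$ has all third central moments equal to zero.

Take $\Sigma=M^{1/2}\Lambda M^{1/2}$, where $\Lambda$ is diagonal with distinct entries, so large that $\Sigma^{-1}\preceq\varepsilon I$. Take $A=(I-C')^{-1}B(I-C)^{-1}$. Then $\nu$ is extremal, and Proposition 2.1(b) supplies a pair $(U,W)$.

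Multiply both vectors by $M^{-1/2}$, keeping their names. The matrix $C$ becomes $(I+\Lambda)^{-1}=\operatorname{diag}(c_i)$, with distinct positive entries. Since $\mathbb EU=0$ and $\operatorname{Cov}(W\mid U)$ is constant,

$$\mathbb E(W_iW_jW_k)=\mathbb E(U_iW_jW_k)=c_jc_k\,\mathbb E(U_iU_jU_k).$$

The left side is symmetric in the indices, so $\mathbb E(U_iU_jU_k)=0$ unless $i=j=k$. Next, let $\tilde B=M^{1/2}BM^{1/2}$. By Proposition 1.1, $U'\tilde BU$ is almost surely constant. Hence

$$0=\mathbb E(U_i\,U'\tilde BU)=\tilde b_{ii}\,\mathbb EU_i^3,$$

and the claim follows.

*Step 2: a family of priors with a common mean.* Fix $a\neq0$. For $t\geqslant0$, let $\nu_t$ maximize $\log\det M+t\,a'Ma$ over all priors, with $\nu_0$ chosen independently of $a$. Denote its mean and covariance by $\mu_t$ and $M_t$, and put $B_t=M_t^{-1}+taa'$. Since $\Theta$ is not contained in a hyperplane, $\det M_t$ is bounded away from zero on each interval $[0,T]$. So $M_t$, $B_t$ and their inverses are bounded there.

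Mixing $\nu_t$ with a point mass and differentiating gives

$$q_t(\beta):=(\beta-\mu_t)'B_t(\beta-\mu_t)-\operatorname{tr}(B_tM_t)\leqslant0\quad\text{on }\Theta,\tag{5.8}$$

with equality $\nu_t$-almost everywhere. For $t=0$ this is the condition of John (1948) for the smallest enclosing ellipsoid. By Step 1, we may assume that the third central moments of every $\nu_t$ vanish.

Let $0\leqslant s<t\leqslant T$. By (5.8),

$$0\leqslant\int|q_t|\,d\nu_s\leqslant\operatorname{tr}\big(B_t(M_t-M_s)\big).$$

The same holds with $s$ and $t$ interchanged. Add the two bounds and use $\operatorname{tr}\big((M_t^{-1}-M_s^{-1})(M_t-M_s)\big)\leqslant0$ to get

$$\int|q_t|\,d\nu_s\leqslant(t-s)\,a'(M_t-M_s)a.$$

On the other hand, the vanishing of the third moments yields

$$\int q_t(\beta)(\beta-\mu_s)\,d\nu_s(\beta)=2M_sB_t(\mu_s-\mu_t).$$

As $\Theta$ is bounded, there is a constant $K_T$ such that

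$$|\mu_t-\mu_s|\leqslant K_T(t-s)\,a'(M_t-M_s)a.$$

Summing over a partition of $[0,T]$ into $m$ equal intervals gives $|\mu_T-\mu_0|\leqslant K_T(T/m)\,a'(M_T-M_0)a$. Since $m$ is arbitrary, $\mu_T=\mu_0$ for every $T$.

*Step 3: symmetry.* Let $[z-l,z+l]$ be the range of $a'\beta$ on $\operatorname{conv}\Theta$. Priors with nonsingular covariance can make the variance of $a'\beta$ arbitrarily close to its maximum $l^2$, and $\log\det M$ is bounded above. Hence $a'M_ta\to l^2$ as $t\to\infty$. But $a'M_ta\leqslant l^2-(a'\mu_0-z)^2$, so $a'\mu_0=z$. This holds for every $a$, and therefore $\mu_0$ is a center of symmetry of $\operatorname{conv}\Theta$. ∎

*Proof of Theorem 2.4.* Both properties in the theorem are invariant under invertible affine changes of the parameter.

Suppose first that $\operatorname{conv}\Theta$ is an ellipsoid, and fix a design. Choose coordinates in which $\Sigma=A=I$ and the ellipsoid is $\{\sum b_i\beta_i^2\leqslant1\}$. Its boundary is contained in $\Theta$. It carries all extremal priors, because $Q_\nu$ is strictly convex. Sign changes of the coordinates preserve the boundary and the value of $\rho$. By uniqueness, $\mu=0$ and $M=\operatorname{diag}(m_i)$, with $\sum b_im_i=1$.

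Hence the prior with independent symmetric coordinates $\pm\sqrt{m_i}$ is extremal. Given $\beta$, let the $Z_i$ be independent and equal to $\pm\sqrt{1+m_i}$ with probabilities $\frac12(1\pm\beta_i/\sqrt{1+m_i})$. Then (2.1) holds.

Conversely, suppose that $R^*=R_L^*$ under prediction loss for every design. Take a prior maximizing $\det M$, and choose coordinates in which its mean is $0$ and its covariance is $I/p$. Inequality (5.8) with $t=0$ uses only this maximality. It shows that $\Theta$ lies in the unit ball and that the prior is concentrated on

$$S=\{\beta\in\Theta:|\beta|=1\}.$$

We must show that $S$ is the whole unit sphere. Let $\mathcal N$ be the set of priors on $S$ with mean zero. Their covariance matrices form a compact convex set $\mathcal M$, which contains $I/p$.

*Step 1: an angle condition.* Suppose that $M\in\mathcal M$ is the covariance of exactly one $\nu\in\mathcal N$, and that $\nu$ has finite support $F$. Let $\ell_1,\ell_2$ be affine functions, with gradients $a_1,a_2$, that are nonnegative on $F$ and vanish at a common point $v\in F$. We claim that

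$$a_1'M^2a_2\geqslant0.\tag{5.9}$$

For small $\tau>0$, let $\Sigma$ have the same eigenvectors as $M$. To an eigenvalue $m$ of $M$ assign an eigenvalue $\sigma>0$ with $\sigma/(m+\sigma)^2=\tau$. For $m=0$ this is $\sigma=1/\tau$. For $m>0$ take the smaller root, which is $O(\tau)$. With $A=\Sigma^{-1}$ we get

$$Q_\nu(\beta)=\tau|\beta|^2,\qquad C\Sigma C'=\tau M^2.$$

Also $Cv=v+O(\tau)$, since $v$ is in the range of $M$. By Proposition 1.1, $\nu$ is the only extremal prior. So $W\in\operatorname{conv}F$ in (2.2), and

$$0\leqslant\mathbb E\big(\ell_1(W)\ell_2(W)\mid U=v\big)=\ell_1(Cv)\ell_2(Cv)+\tau\,a_1'M^2a_2.$$

The first term on the right is $O(\tau^2)$. Letting $\tau\to0$ proves (5.9).

*Step 2: extreme points of $\mathcal M$ have rank one.* Let $M$ be an extreme point of rank $k$, and let $\nu\in\mathcal N$ have covariance $M$. If a bounded function $\phi$ is orthogonal in $L^2(\nu)$ to the affine functions, then $(1\pm h\phi)\nu\in\mathcal N$ for small $h$. Since $M$ is an extreme point, $\phi$ is orthogonal to all quadratic polynomials.

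Apply this to a quadratic polynomial minus its projection onto the affine functions. We see that every quadratic polynomial is $\nu$-almost everywhere affine. By induction the same holds for every polynomial. Polynomials are dense in $L^2(\nu)$, so this space has dimension $k+1$. Thus the support of $\nu$ consists of the $k+1$ vertices of a simplex in the range of $M$.

This conclusion also applies to the average of any two priors in $\mathcal N$ with covariance $M$. So they have the same support, and the zero mean determines their weights. Hence $\nu$ is unique.

Let $a_0,\dots,a_k$ be the gradients, taken in the range of $M$, of the barycentric coordinates of the simplex. They are nonzero and sum to zero. If $k\geqslant2$, any two barycentric coordinates vanish at a common vertex. Then (5.9) gives

$$0=\Big|M\sum a_i\Big|^2\geqslant\sum|Ma_i|^2>0,$$

a contradiction. So $k=1$.

Put $S_0=S\cap(-S)$. A rank-one element of $\mathcal M$ is $vv'$ with $v\in S_0$. Consequently,

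$$\mathcal M=\operatorname{conv}\{vv':v\in S_0\},\tag{5.10}$$

and $S_0$ spans $\mathbb R^p$.

*Step 3: there are no gaps.* Let $V$ be a plane spanned by two points of $S_0$, and suppose that its unit circle is not contained in $S_0$. Since $S_0$ is closed and symmetric, the circle contains an open arc of length less than $\pi$ that misses $S_0$ and has endpoints $v_1,v_2\in S_0$. Let $z_1,z_2\in V$ be the basis dual to $v_1,v_2$, and write $y_i=z_i'\beta$. Then $y_1y_2\leqslant0$ on $S_0\cap V$. By (5.10),

$$z_1'Mz_2\leqslant0\quad\text{for every }M\in\mathcal M\text{ with range in }V.\tag{5.11}$$

It follows that $y_1y_2\leqslant0$ on all of $S\cap V$. Indeed, suppose that $\beta\in S\cap V$ has $y_1y_2>0$. Weights proportional to $1,|y_1|,|y_2|$ at the points $\beta$, $-\operatorname{sgn}(y_1)v_1$, $-\operatorname{sgn}(y_2)v_2$ then define a prior in $\mathcal N$ that violates (5.11).

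Now take $M=\frac13v_1v_1'+\frac23v_2v_2'$. A prior in $\mathcal N$ with this covariance is concentrated on $S\cap V$ and has $\mathbb Ey_1y_2=0$. So its support is $\{\pm v_1,\pm v_2\}$, and it is unique. The two functions $1-y_1\pm y_2$ are nonnegative on this support and vanish at $v_1$. However,

$$(z_1-z_2)'M^2(z_1+z_2)=|Mz_1|^2-|Mz_2|^2=\tfrac19-\tfrac49<0,$$

contrary to (5.9).

Thus $S_0$ contains the unit circle of every plane spanned by two of its points. The union of the lines through the origin and the points of $S_0$ is therefore a linear subspace. Since $S_0$ spans $\mathbb R^p$, it is the whole unit sphere, and $\operatorname{conv}\Theta$ is the unit ball. ∎

## REFERENCES

D. L. Donoho, R. C. Liu and B. MacGibbon (1990), *Minimax risk over hyperrectangles, and implications*, Ann. Statist. 18, 1416–1437.

K. Fan (1953), *Minimax theorems*, Proc. Nat. Acad. Sci. USA 39, 42–47.

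T. Figiel, J. Lindenstrauss and V. D. Milman (1977), *The dimension of almost spherical sections of convex bodies*, Acta Math. 139, 53–94.

N. Gaffke and B. Heiligers (1989), *Bayes, admissible, and minimax linear estimators in linear models with restricted parameter space*, Statistics 20, 487–508.

S. Janson (1997), *Gaussian Hilbert Spaces*, Cambridge Univ. Press, Cambridge.

F. John (1948), *Extremum problems with inequalities as subsidiary conditions*, in: Studies and Essays Presented to R. Courant on his 60th Birthday, Interscience, New York, 187–204.

A. Juditsky and A. Nemirovski (2018), *Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss*, Ann. Statist. 46, 1603–1629.

M. Kowal and M. Wilczyński (2025), *Minimax estimators in linear models with restricted parameter space*, Probab. Math. Statist. 45, 211–225.

J. Kuks and W. Olman (1972), *Minimax linear estimation of regression coefficients II*, Izv. Akad. Nauk Estonsk. SSR 21, 66–72 (in Russian).

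R. Pathak, M. J. Wainwright and L. Xiao (2024), *Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints*, Ann. Statist. 52, 2816–2850.

J. Pilz (1986), *Minimax linear regression estimation with symmetric parameter restrictions*, J. Statist. Plann. Inference 13, 297–318.

W. Rudin (1960), *Trigonometric series with gaps*, J. Math. Mech. 9, 203–227.

M. Wilczyński (2007), *Minimax estimation in linear regression with ellipsoidal constraints*, J. Statist. Plann. Inference 137, 79–86.
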